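# On the observation time of sequential drift estimators for reflected fractional Ornstein–Uhlenbeck processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the drift parameter $\alpha$ of a continuously observed reflected fractional Ornstein–Uhlenbeck process with Hurst parameter $H\in(0,\frac12)$. The sequential maximum likelihood plan stops when the observed information reaches a level $h$. It is unbiased, has mean squared error $1/h$, and attains the sequential Cramér–Rao bound. We determine how much of its observation time can be saved. For large $h$ we construct a randomized plan that is unbiased with mean squared error exactly $1/h$ for every real $\alpha$, and whose mean duration is shorter by $(C_H+o(1))\,\alpha^{-1}(\alpha^2h)^{H/(2-2H^2)}$ for every $\alpha>0$. No plan with mean squared error at most $1/h$ on an interval of positive parameters, biased or not, improves on this constant throughout the interval. The constant $C_H>0$ comes from an optimal stopping problem for fractional Brownian motion with Hurst parameter $1-H$. For $H=\frac12$ the corresponding saving is bounded.

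*Keywords: Reflected fractional Ornstein–Uhlenbeck process, sequential estimation, observed information, lower bound, optimal stopping.*

*AMS Subject Classifications:* Primary 62L12; secondary 60G22, 60G40, 62M09.

## 1. Introduction

The reflected fractional Ornstein–Uhlenbeck (RFOU) process solves
$$dX_t=-\alpha X_t\,dt+dW_t^H+dL_t,\qquad X_t\ge0,\qquad X_0=x\ge 0. \tag{1.1}$$
Here $W^H$ is a fractional Brownian motion, and $L$ is a continuous nondecreasing process that starts at zero and grows only when $X=0$. The pair $(X,L)$ is observed, $H$ and $x$ are known, and $\alpha\in\mathbb R$ is to be estimated. A known noise intensity other than one can be removed by scaling.

Lee and Song [7] showed that the log-likelihood has the form $\alpha S_t-\alpha^2I_t/2$, where $I_t$ is the observed information. They proposed the plan
$$\tau(h)=\inf\{t:I_t\ge h\},\qquad \widehat\alpha_{\tau(h)}=S_{\tau(h)}/h. \tag{1.2}$$
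Its error has law $N(0,1/h)$. It is efficient in the sense that its variance equals the Cramér–Rao bound $1/\mathbb E_\alpha I_{\tau(h)}$. Plans of this type go back to Novikov [11]; see also [9, Chapter 17]. They were studied for autoregressions in [4], for the unreflected fractional process in [12], and for the reflected process with $H=\frac12$ in [6].

This notion of efficiency charges for information, whereas an experimenter usually pays for time. We ask whether the same precision can be obtained sooner. The closest earlier result known to us is that of Yılmaz, Moustakides and Wang [13]. They minimize the mean of $\text{time}+\text{constant}/\text{information}$ in a scalar regression with independent, identically distributed regressors. They prove that an information threshold is optimal among rules based on the regressors.

For the RFOU process with $H<\frac12$ and $\alpha>0$, the threshold rule loses an unbounded amount of time. The largest saving available at precision $1/h$, throughout an interval of parameters, is
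$$(C_H+o(1))\,\alpha^{-1}(\alpha^2h)^{\gamma},\qquad \gamma=\frac{H}{2-2H^2}, \tag{1.3}$$
with $C_H\in(0,\infty)$ given in (5.1). This is of order $(\mathbb E_\alpha\tau(h))^{H/(1+H)}$. The impossibility statement, Theorem 5.1, covers biased and randomized plans. The randomized plan of Theorem 5.2 attains (1.3) for all $\alpha>0$ at once. For every real $\alpha$ it retains exact unbiasedness, the exact variance $1/h$ and exact confidence intervals. We make no claim for $H>\frac12$, or about the time saved when $\alpha\le0$.

Several ingredients have earlier sources. The penalized cost is that of [13]. Chiba [2] showed, for unreflected equations with $H\in(\frac14,\frac12)$, that a nonzero stationary mean makes the information grow like $t^{2-2H}$. We use his splitting into mean and fluctuation, with Gaussian concentration in place of his Poincaré inequality. Lemma 5.4 is a variant of the van Trees inequality [3]. The passage to the limit in the stopping problem follows the method of [5]. Conditioning on a sufficient statistic to remove the parameter is Neyman's device for similar tests [8, Chapter 4].

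Section 2 explains the exponent, and Section 3 collects preliminaries. Section 4 analyzes the observed information. Section 5 contains the two theorems. The Appendix treats a variance limit and the case $H=\frac12$.

## 2. Motivation of the stopping problem

This section is heuristic and is not used in the proofs. Put
$$\beta=\tfrac12-H,\qquad p=2-2H=1+2\beta .$$
Reflection gives $X$ a positive stationary mean. The information rate is the square of a fractional integral of $X$, so its fluctuations are, to first order, linear in those of $X$. They therefore have long memory, although the noise is antipersistent.

Let $T$ be the typical value of $\tau(h)$. Over a window of length $\ell$ near $T$, the information fluctuates like a fractional Brownian motion of index $1-H$, by an amount worth $T^{-\beta}\ell^{1-H}$ units of time. Part of this fluctuation is predictable. One can continue when information is about to arrive quickly, and stop early otherwise. This makes the final information random, which costs about $\ell^2/T$ units of time because $1/I$ is convex. Balancing the two terms gives a saving of order $T^{H/(1+H)}$.

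## 3. Preliminaries

Unless stated otherwise, $0<H<\frac12$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, with $2\le q<\infty$ arbitrary.

### 3.1. Fractional Brownian motion and the likelihood

Let $(\mathcal F_t)$ be the right-continuous filtration generated by $(X,L)$ and by an independent uniform variable $U$, known at time zero. Under $\mathbb P_\alpha$ there is an $(\mathcal F_t)$-Brownian motion $W$ such that
$$W_t^H=\int_0^tK_H(t,s)\,dW_s,\qquad |\partial_tK_H(t,s)|\le C(t-s)^{H-3/2}; \tag{3.1}$$
see [10]. We use Gaussian concentration [1, Section 4.5] in the following form. If a measurable functional $F$ changes by at most $c\|f\|_{L^2}$ whenever $K_Hf=\int_0^\cdot K_H(\cdot,s)f(s)ds$ is added to $W^H$, then
$$\|F-\mathbb EF\|_q\le C_q\,c. \tag{3.2}$$

Define
$$\lambda_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)},\qquad b=\int_0^1r^{\beta-1}(1-r)^\beta dr,\qquad \kappa=\frac1b\sqrt{\frac p{\lambda_H}} .$$
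The kernel $\rho_t(r)=r^{\beta-1}(1-r/t)_+^\beta$ has integral $bt^\beta$. Set
$$Q_t=\kappa\int_0^t\rho_t(r)X_{t-r}\,dr,\qquad I_t=\int_0^tQ_s^2\,ds,\qquad S_t=\alpha I_t-\int_0^tQ_s\,dW_s .$$
In the notation of [7, Section 4.2], $I_t=\int_0^t\chi^2\,d\langle M^H\rangle$ and $S_t=\int_0^t\chi\,d(\tilde L-\tilde X)$. In particular, $S$ is computed from the observations without knowledge of $\alpha$. By the Girsanov theorem [7, Theorem 4.3], for every stopping time $\sigma$,
$$\frac{d\mathbb P_\alpha}{d\mathbb P_0}=\exp\Big(\alpha S_\sigma-\frac{\alpha^2}2I_\sigma\Big)\quad\text{on }\mathcal F_\sigma\cap\{\sigma<\infty\}. \tag{3.3}$$
A *plan* $(\sigma,\delta)$ consists of a stopping time $\sigma$, almost surely finite for the parameters under consideration, and an $\mathcal F_\sigma$-measurable estimator $\delta$.

### 3.2. An optimal stopping problem

Let $Y$ be a two-sided Brownian motion and let
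$$G_s=\int_{\mathbb R}\big[(s-r)_+^\beta-(-r)_+^\beta\big]\,dY_r,\qquad s\in\mathbb R .$$
This is a multiple of a fractional Brownian motion of index $1-H$. Call a real random variable $\theta$ *admissible* if, for every $s$, the increments of $Y$ after $s$ are independent of the pair formed by $\theta\wedge s$ and the increments before $s$. Define
$$V_H=\sup_{\theta\text{ admissible}}\mathbb E\,[G_\theta-\theta^2].$$

A *finite rule* consists of times $s_1<\dots<s_k$, a delay $d>0$, and nonnegative Lipschitz functions $\phi_1,\dots,\phi_k$ with sum one. The arguments of $\phi_j$ are finitely many increments of $Y$ before $s_j-d$. Writing $a_j=\mathbb E\phi_j(Y)$, we also require $\sum_ja_js_j=0$. The *value* of the rule is $\sum_j\mathbb E[\phi_j(Y)(G_{s_j}-s_j^2)]$.

**Lemma 3.1.** *We have $0<V_H<\infty$. For every $\epsilon>0$ some finite rule has value at least $V_H-\epsilon$.*

*Proof.* We have $|G_s|\le M(1+|s|)$ with $M\in L^2$, so $V_H<\infty$. For $\theta=\epsilon\,1_{\{Y_0-Y_{-1}>0\}}$,
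$$\mathbb E[G_\theta-\theta^2]=\frac1{\sqrt{2\pi}}\int_0^1[(\epsilon+r)^\beta-r^\beta]\,dr-\frac{\epsilon^2}2,$$
which is positive for small $\epsilon$.

Take a nearly optimal $\theta$; it is square integrable. Truncate it, and then replace it by $d\lfloor\theta/d\rfloor+2d$ with $d$ small. By dominated convergence the value changes arbitrarily little. The new time has finitely many values $s_j$. By admissibility, its conditional probability of being $s_j$, given $Y$, depends only on increments before $s_j-d$.

For $j<k$, approximate these probabilities in $L^2$ by Lipschitz functions of finitely many such increments, with values in $[0,1]$. Successively cap the $j$th function at $1-\sum_{i<j}\phi_i$, and let $\phi_k$ be the remainder. Finally, move the time origin to $\bar s=\sum a_js_j$. Since $\mathbb EG_{\bar s}=0$, this increases the value by $\bar s^2$. ∎

## 4. The observed information of the RFOU

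Fix a compact interval $\Theta\subset(0,\infty)$ of positive length. All estimates are uniform over $\alpha\in\Theta$. All limits as $h\to\infty$ hold along arbitrary choices $\alpha=\alpha_h\in\Theta$.

### 4.1. Estimates on the RFOU process

Skorohod's formula applied to $e^{\alpha t}X_t$ shows that the solution with a continuous input $w$ satisfies
$$X_t=\max\Big\{e^{-\alpha(t-t_0)}X_{t_0}+\int_{t_0}^te^{-\alpha(t-r)}dw_r,\ \sup_{t_0\le s\le t}\int_s^te^{-\alpha(t-r)}dw_r\Big\}.$$
Consider two solutions, and let $o_j$ be the oscillation of the difference of their inputs on $[t_0+j,t_0+j+1]$. Integration by parts on each of these intervals gives
$$|X_t-X_t'|\le e^{-\alpha(t-t_0)}|X_{t_0}-X'_{t_0}|+C\sum_{0\le j\le t-t_0}e^{-\alpha(t-t_0-j)}o_j. \tag{4.1}$$
Extend $W^H$ to negative times. The process
$$X_t^*=\sup_{s\le t}\int_s^te^{-\alpha(t-r)}dW_r^H$$
is a stationary solution, with all moments finite and with mean $m=m(\alpha)>0$.

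**Lemma 4.1.**

(i) *$\|X_t\|_q\le C$ and $\|X_t-X_t^*\|_q\le Ce^{-\alpha t}$.*

(ii) *Adding $K_Hf$ to $W^H$ changes $X$ by at most $C\|f\|_{L^2}$ in $L^2(0,\infty)$. Consequently, for deterministic $\varphi$,*
$$\Big\|\int\varphi(t)(X_t-\mathbb EX_t)\,dt\Big\|_q\le C\|\varphi\|_{L^2}. \tag{4.2}$$

(iii) *For every $t_0\ge0$ there is a process $X^{(t_0)}$, determined by the increments of $W$ after $t_0$, such that $\|X_t-X_t^{(t_0)}\|_2\le C(1+t-t_0)^{H-1}$ for $t\ge t_0$.*

*Proof.* Part (i) follows from (4.1).

For (ii), choose in each $[j,j+1]$ a subinterval on which the increment of $K_Hf$ has modulus $o_j$. Let $\xi_j$ be the increment of $W^H$ on that subinterval, so that $o_j=|\mathbb E[\xi_j\int f\,dW]|$. We have $|\mathbb E\xi_i\xi_j|\le C(1+|i-j|)^{2H-2}$, which is summable. Hence $\|\sum c_j\xi_j\|_2^2\le C\sum c_j^2$, and by duality $\sum o_j^2\le C\|f\|_{L^2}^2$. Now use (4.1), Young's inequality and (3.2).

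For (iii), let $X^{(t_0)}$ start from zero at $t_0$ with input $\int_{t_0}^tK_H(t,s)dW_s$. The difference of the inputs is $\int_0^{t_0}K_H(t,s)dW_s$. By (3.1), its derivative has $L^2$ norm at most $C(t-t_0)^{H-1}$. Thus $\|o_j\|_2\le C(1+j)^{H-1}$, and (4.1) applies. ∎

The next lemma is proved in the Appendix.

**Lemma 4.2.** *There is $\varsigma=\varsigma(\alpha)\in(0,\infty)$ such that $\operatorname{Var}\int_0^tX_s^*ds=\varsigma^2t+O(t^{1-\beta})$.*

Self-similarity gives $m(\alpha)=m(1)\alpha^{-H}$ and $\varsigma(\alpha)=\varsigma(1)\alpha^{-H-1/2}$.

### 4.2. Fluctuations of the information

Write $\bar I(t)=\mathbb EI_t$, $J_t=I_t-\bar I(t)$ and $\bar Q_t=Q_t-\mathbb EQ_t$.

**Lemma 4.3.** *We have $\|\bar Q_t\|_q\le C$. For $t\ge1$,*
$$\mathbb EQ_t=\kappa bm\,t^\beta+O(t^{-1}),\qquad \bar I'(t)=\frac{pm^2}{\lambda_H}t^{2\beta}+w(t)+O(t^{\beta-1}), \tag{4.3}$$
*where $w$ is bounded and $|w(t)-w(s)|\le C|t^\beta-s^\beta|$. For $0\le s\le t$,*
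$$\|J_t-J_s\|_q\le Ct^\beta(t-s)^{1-H},\qquad \Big\|\int_s^t(\bar Q_r^2-\mathbb E\bar Q_r^2)\,dr\Big\|_q\le C(t-s)^{1-H}. \tag{4.4}$$

*Proof.* To bound $\bar Q_t$, use Minkowski's inequality on $r\le1$ and (4.2) on $r>1$.

Define $Q^*$ from $X^*$ as $Q$ is defined from $X$. By Lemma 4.1(i),
$$\|Q_t-Q^*_t\|_2\le Ct^{-\beta}\int_0^t(t-s)^{\beta-1}s^\beta e^{-\alpha s}ds\le C/t .$$
This gives (4.3) with $w(t)=\operatorname{Var}Q_t^*$, which is bounded. By stationarity, Minkowski's inequality and the monotonicity of $\rho_t$ in $t$,
$$|\sqrt{w(t)}-\sqrt{w(s)}|\le C\|\rho_t-\rho_s\|_{L^1}=Cb\,|t^\beta-s^\beta| .$$

For (4.4), put $d=t-s$. The function $r^{\beta-1}$ dominates every kernel $\rho$. It has $L^1$ norm $Cd^\beta$ on $(0,d)$ and $L^2$ norm $Cd^{\beta-1/2}$ on $(d,\infty)$. By the Young and Cauchy–Schwarz inequalities, the map $X\mapsto Q$ has norm at most $Cd^\beta$ from $L^2(0,\infty)$ to $L^2[s,t]$.

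Let $N$ be the $L^2[s,t]$ norm of either $Q$ or $\bar Q$. Lemma 4.1(ii) and (3.2) give $\|N-\mathbb EN\|_{2q}\le Cd^\beta$. With an independent copy $N'$,
$$\|N^2-\mathbb EN^2\|_q\le\|N-N'\|_{2q}\|N+N'\|_{2q}\le Cd^\beta\|N\|_{2q}.$$
The last norm is at most $Ct^\beta\sqrt d$ in the first case and $C\sqrt d$ in the second. ∎

In particular, $\bar I(t)\sim m^2t^p/\lambda_H$ and
$$\mathbb P_\alpha\big(I_t<\bar I(t)/2\big)\le C_qt^{-q/2},\qquad t\ge1. \tag{4.5}$$

**Remark 4.4.** We have $I_\infty=\infty$ almost surely for every real $\alpha$. For $\alpha>0$ this follows from (4.5). For $\alpha\le0$, let $X'$ have parameter $1$ and the same noise and initial value. On an interval where $X'>X$, the regulator of $X'$ is constant and $X'-X$ is nonincreasing. Hence $X\ge X'$, and so $I\ge I'$ because $\rho_t\ge0$. This replaces the comparison with the modulus of the unreflected process in [7, Lemma 4.10], which fails when $X$ vanishes and the unreflected process is negative.

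For large $h$ define $T,v,\ell,g$ by
$$\bar I(T)=h,\qquad v=\bar I'(T),\qquad g=\frac{A\ell^2}T=DT^{-\beta}\ell^{1-H},\qquad A=\frac{p+1}2,\quad D=\frac{2\varsigma}{\beta bm}. \tag{4.6}$$
Then $T\sim(\lambda_Hh/m^2)^{1/p}$ and $v\sim(\mathbb EQ_T)^2\sim ph/T$. Also
$$\ell\asymp T^{\frac{1+2H}{2+2H}},\qquad g=A(D/A)^{\frac2{1+H}}\,T^{\frac H{1+H}} .$$
Note that $\sqrt T\ll\ell\ll T$ and $1\ll g\ll\ell$, with polynomial gaps. For $s\ge-T/\ell$ set
$$Y_s^h=\frac1{\varsigma\sqrt\ell}\int_T^{T+\ell s}(X_t-\mathbb EX_t)\,dt,\qquad G_s^h=\frac{J_{T+\ell s}-J_T}{vg}.$$
Weak convergence of processes refers to locally uniform convergence on $\mathbb R$.

**Lemma 4.5.** *$(Y^h,G^h)\Rightarrow(Y,G)$. For fixed $s$, any finite collection of increments of $Y^h$ after $s$ is within $o(1)$ in $L^2$ of a vector independent of $\mathcal F_{T+\ell s}$.*

*Proof.* Replace $X$ by $X^{(T+\ell s)}$ in the increments. By Lemma 4.1(iii) the error is $O(\ell^{H-1/2})$, which proves the second statement.

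By (4.2), the family $Y^h$ is tight. Any limit is continuous and has independent increments, so it is Gaussian. By (4.2), Lemma 4.1(i) and Lemma 4.2, it is a standard Brownian motion.

Since $vg\asymp T^\beta\ell^{1-H}$, (4.4) gives
$$\|G_s^h-G_{s'}^h\|_q\le C|s-s'|^{1-H}\qquad\text{when }T+\ell s,\ T+\ell s'\in[0,6T]. \tag{4.7}$$
So $G^h$ is tight. Next,
$$J_t-J_T=2\int_T^t(\mathbb EQ_r)\bar Q_r\,dr+\int_T^t(\bar Q_r^2-\mathbb E\bar Q_r^2)\,dr .$$
By (4.4), the last term contributes $O(T^{-\beta})$ to $G_s^h$ in $L^2$. By Fubini's theorem, the first contributes $c_h\int\varphi_h\,dY^h$, where
$$c_h=\frac{2\kappa\varsigma\,\ell^{1-H}\,\mathbb EQ_T}{vg}\longrightarrow\beta$$
and, for $r\ge-T/\ell$,
$$\varphi_h(r)=\int_0^s\frac{\mathbb EQ_{T+\ell s'}}{\mathbb EQ_T}\,(s'-r)_+^{\beta-1}\Big(\frac{T+\ell r}{T+\ell s'}\Big)^\beta ds' .$$
Extend $\varphi_h$ by zero. By dominated convergence it tends in $L^2(\mathbb R)$ to $\beta^{-1}[(s-r)_+^\beta-(-r)_+^\beta]$. Approximating this limit by step functions and using (4.2) proves joint convergence of the finite-dimensional distributions. ∎

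By (4.4) and Kolmogorov's maximal inequality,
$$\eta:=\frac{T}{h\ell}\sup_{t\le6T}|J_t|\qquad\text{satisfies}\qquad\|\eta\|_q\le C\sqrt T/\ell\to0. \tag{4.8}$$

### 4.3. The cost process

Define
$$\omega(u)=\frac1{\max(u,h/4)},\qquad \mathcal R_t=t+\frac{h^2}v\,\omega(I_t),\qquad \Xi_s^h=\frac{\mathcal R_T-\mathcal R_{T+\ell s}}g .$$

**Lemma 4.6.** *$(Y^h,\Xi^h)\Rightarrow\big(Y,(G_s-s^2)_s\big)$, and $\sup_{|s|\le N}|\Xi_s^h|$ is bounded in $L^2$ for each $N$. Moreover, there are variables $M_h$, bounded in $L^2$, with*
$$\Xi_s^h\le M_h-|s|\qquad\text{for all }s\ge-T/\ell. \tag{4.9}$$

*Proof.* Let $f(t)=t+(h^2/v)\,\omega(\bar I(t))$. For almost every $u\ge0$ we have $|h^2\omega'(u)+1|\le C|u-h|/h$. On $[0,6T]$ we also have $|\bar I(t)-h|\le Cv|t-T|$. Integrating $\omega'$ from $\bar I(t)$ to $I_t$ gives, for $T+\ell s\in[0,6T]$,
$$\Xi_s^h=G_s^h-\frac{f(T+\ell s)-f(T)}g+O(\eta|s|+\eta^2). \tag{4.10}$$

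Write $t=Ty$ with $y\le6$. Suppose first that $\bar I(t)\ge h/4$, so that $y$ is bounded away from zero. By (4.3), uniformly in such $y$,
$$\frac{\bar I'(Ty)}v=y^{p-1}+o(|y-1|)+O(T^{-1}),\qquad \frac{\bar I(Ty)}h=y^p+o(|y-1|).$$
Therefore $f'(Ty)=1-y^{-p-1}+o(|y-1|)+O(T^{-1})$, and
$$f(Ty)-f(T)=T\Big(y-1+\frac{y^{-p}-1}p\Big)+o\big(T(y-1)^2\big)+O(1).$$
The first bracket is asymptotic to $A(y-1)^2$ as $y\to1$, and is at least $c(y-1)^2$ on $(0,6]$. If instead $\bar I(t)<h/4$, then $f(t)-f(T)\ge3h/v-T\ge T/2$ for large $h$, because $p<2$.

Thus the fraction in (4.10) tends to $s^2$ locally uniformly, and is at least $cs^2-C$ on the whole range. The first two assertions follow from Lemma 4.5, (4.7) and (4.8).

On this range, (4.7) gives $\|\sup_{|s|\le2^j}|G_s^h|\|_4\le C2^{j(1-H)}$. Summing with weights $2^{1-j}$ yields $|G_s^h|\le M'_h(1+|s|)$ with $\|M'_h\|_4\le C$. Hence (4.9) holds there with $M_h=C(1+M_h'^2+\eta^2)$.

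Finally, let $t=T+\ell s>6T$. Since $p>1$, we have $\mathcal R_T\le T+4h/v\le5T$ for large $h$. Hence $\Xi_s^h\le-(t-5T)/g\le-\ell s/(5g)\le-s$. ∎

Say that $\xi_h\to0$ *rapidly* if $\mathbb P_\alpha(|\xi_h|>\epsilon)=O(h^{-N})$ for all $\epsilon,N>0$.

**Lemma 4.7.** *Let $s\in\mathbb R$. Let $u_h\in[0,3h]$ be random levels such that $(u_h-h)/(v\ell)-s\to0$ rapidly. Then $(\tau(u_h)-T)/\ell-s\to0$ rapidly, and*
$$\mathbb E_\alpha\Big|\frac{\mathcal R_T-\mathcal R_{\tau(u_h)}}g-\Xi_s^h\Big|\to0 .$$
*In particular, $\mathbb E_\alpha\tau(h)\sim T$ and $\mathbb E_\alpha\mathcal R_{\tau(h)}=\mathbb E_\alpha\mathcal R_T+o(g)$.*

*Proof.* Locally uniformly in $r$, we have $(I_{T+\ell r}-h)/(v\ell)=r+o(1)+O(\eta)$. By (4.8), $\eta\to0$ rapidly. Since $I$ is nondecreasing, the first claim follows.

On the event $|(\tau(u_h)-T)/\ell-s|\le1$, the displayed difference tends to zero in probability and is bounded in $L^2$, by Lemma 4.6. For the complement, note that $\bar I(6T)>6h$ for large $h$, so (4.5) gives $\|\tau(3h)\|_2\le CT$. Since $0\le\mathcal R_{\tau(u_h)}\le\tau(3h)+CT$, the Cauchy–Schwarz inequality shows that the complement is negligible. ∎

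## 5. Sequential plans of shortest duration

Define
$$C_H=V_H\,A\Big(\frac{2\varsigma(1)}{A\beta b\,m(1)}\Big)^{\frac2{1+H}}\Big(\frac{\lambda_H}{m(1)^2}\Big)^{\gamma}. \tag{5.1}$$
Lemmas 3.1 and 4.2 show that $0<C_H<\infty$. By (4.6) and the scaling of $m$ and $\varsigma$,
$$V_H\,g\sim C_H\,\alpha^{-1}(\alpha^2h)^\gamma .$$

**Theorem 5.1 (Lower bound on the duration).** *Let $0<H<\frac12$, and let $\Theta\subset(0,\infty)$ be a compact interval of positive length. Let $(\sigma_h,\delta_h)$ be any plans with $\mathbb E_\alpha(\delta_h-\alpha)^2\le1/h$ for all $\alpha\in\Theta$. Then*
$$\limsup_{h\to\infty}\ \inf_{\alpha\in\Theta}\ \frac{\mathbb E_\alpha\tau(h)-\mathbb E_\alpha\sigma_h}{\alpha^{-1}(\alpha^2h)^\gamma}\le C_H .$$

**Theorem 5.2 (Attainment).** *Let $0<H<\frac12$. For all large $h$ there are a randomized plan $(\sigma_h,\delta_h)$ and an $\mathcal F_{\sigma_h}$-measurable variable $n_h>0$, not depending on $\alpha$, with the following properties.*

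(i) *$\mathbb P_\alpha(\sigma_h<\infty)=1$ for every $\alpha\in\mathbb R$.*

(ii) *For every $\alpha\in\mathbb R$, the variable $\sqrt{n_h}\,(\delta_h-\alpha)$ is standard normal and independent of $n_h$. Moreover, $|n_h/h-1|$ is bounded by a deterministic quantity tending to zero.*

(iii) *$\mathbb E_\alpha\delta_h=\alpha$ and $\mathbb E_\alpha(\delta_h-\alpha)^2=1/h$ for every $\alpha\in\mathbb R$.*

(iv) *Locally uniformly in $\alpha>0$,*
$$\mathbb E_\alpha\tau(h)-\mathbb E_\alpha\sigma_h=(C_H+o(1))\,\alpha^{-1}(\alpha^2h)^\gamma .$$

Both proofs use the identity
$$\mathbb E_\alpha\tau(h)-\mathbb E_\alpha\sigma=\mathbb E_\alpha(\mathcal R_T-\mathcal R_\sigma)+\frac{h^2}v\Big(\mathbb E_\alpha\omega(I_\sigma)-\frac1h\Big)+o(g). \tag{5.2}$$
It follows from Lemma 4.7, and its error term does not depend on $\sigma$.

### 5.1. The lower bound

**Lemma 5.3.** *Uniformly over $\alpha\in\Theta$ and finite stopping times $\sigma$, we have $\mathbb E_\alpha(\mathcal R_T-\mathcal R_\sigma)\le(V_H+o(1))g$.*

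*Proof.* Take arbitrary sequences $\alpha_h,\sigma_h$ and put $\theta_h=(\sigma_h-T)/\ell$. We may assume that $\mathbb E\Xi^h_{\theta_h}\ge0$. Then (4.9) gives $\mathbb E|\theta_h|\le C$. Along a subsequence,
$$(Y^h,\Xi^h,\theta_h)\Rightarrow\big(Y,(G_s-s^2)_s,\theta\big).$$
The variable $\theta_h\wedge s$ and the increments of $Y^h$ before $s$ are $\mathcal F_{T+\ell s}$-measurable. By the second part of Lemma 4.5, $\theta$ is admissible. Furthermore, $\Xi^h_{\theta_h}\Rightarrow G_\theta-\theta^2$, and the positive parts are uniformly integrable by (4.9). Hence $\limsup\mathbb E\Xi^h_{\theta_h}\le\mathbb E[G_\theta-\theta^2]\le V_H$. ∎

**Lemma 5.4.** *There are a probability density $\pi$ on $\Theta$ and a constant $C$, depending only on $\Theta$, such that every plan with mean squared error at most $1/h$ on $\Theta$ satisfies*
$$\int\mathbb E_\alpha\omega(I_\sigma)\,\pi(\alpha)\,d\alpha\le\frac1h+\frac C{h^2}.$$

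*Proof.* Take $\pi=\varphi^2$, with $\varphi$ smooth and compactly supported in the interior of $\Theta$. Fix the observations. Let $\Lambda(\alpha)$ be the likelihood (3.3), and put $\mu=\pi\Lambda$ and $\omega=\omega(I_\sigma)$. Integration by parts in $\alpha$ gives
$$\int(\delta-\alpha)\mu'=\int\mu,\qquad \int\frac{\mu'^2}\mu=I_\sigma\int\mu+2\int(\varphi'^2-\varphi\varphi'')\Lambda .$$
Expand $\int(\delta-\alpha-\omega\mu'/\mu)^2\mu\ge0$. Using $\omega^2I_\sigma\le\omega\le4/h$, we get
$$\omega\int\mu\le\int(\delta-\alpha)^2\mu+\frac{32}{h^2}\int|\varphi'^2-\varphi\varphi''|\,\Lambda .$$
Now integrate with respect to $\mathbb P_0$ over $\{\sigma<\infty\}$. ∎

*Proof of Theorem 5.1.* Suppose that, for some $\epsilon>0$ and arbitrarily large $h$, the saving is at least $(V_H+\epsilon)g$ throughout $\Theta$. By (5.2) and Lemma 5.3,
$$\mathbb E_\alpha\omega(I_{\sigma_h})\ge\frac1h+\frac{\epsilon vg}{2h^2}\qquad\text{for all }\alpha\in\Theta .$$
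Since $vg\to\infty$ uniformly on $\Theta$, this contradicts Lemma 5.4. ∎

### 5.2. A plan attaining the bound

A stopping rule that reacts to the data ordinarily biases the estimator. We avoid this by making the choice of information level exactly independent of the normalized estimation error.

Put $Z_u=S_{\tau(u)}$ and $\mathcal G_u=\mathcal F_{\tau(u)}$. By Remark 4.4 and the time-change theorem, $B_u=Z_u-\alpha u$ is a $(\mathcal G_u)$-Brownian motion under every $\mathbb P_\alpha$. Fix a finite rule $(s_j,\phi_j,d)$, with $a_j=\mathbb E\phi_j(Y)$.

**Candidate levels.** Define
$$u_0=(\log h)^2,\qquad \check\alpha(u)=\max\{Z_u/u,\ 1/\log h\},\qquad \check\alpha=\check\alpha(u_0).$$
Then $\check\alpha-\alpha\to0$ rapidly for $\alpha\in\Theta$. Put $\check T=(\lambda_Hh/m(\check\alpha)^2)^{1/p}$. Compute $\check\ell$ from (4.6) using $\check\alpha$ and $\check T$, and let $\varepsilon=p\check\ell/\check T$.

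The variable $\varepsilon$ is a constant multiple of $(\check\alpha^2h)^{-1/(4-4H^2)}$. It is therefore bounded by a deterministic quantity tending to zero, and $h\varepsilon/(v\ell)-1\to0$ rapidly. Set
$$n(s)=h(1+\varepsilon s)\sum_i\frac{a_i}{1+\varepsilon s_i},\qquad u(s)=u_0+n(s),\qquad u_j=u(s_j).$$
These are functions of $Z_{u_0}$, and
$$\sum_j\frac{a_j}{n(s_j)}=\frac1h. \tag{5.3}$$
Since $\sum a_is_i=0$, the sum defining $n(s)$ is $1+O(\varepsilon^2)$. Thus Lemma 4.7 applies to $u(s)$ for each fixed $s$.

**Observable weights.** In $\phi_j$, replace each increment $Y_{r'}-Y_r$ by
$$\frac1{\varsigma(\check\alpha)\sqrt{\check\ell}}\int_{\tau(u(r))}^{\tau(u(r'))}\big(X_t-m(\check\alpha(h/2))\big)\,dt ,$$
and call the result $\widehat\phi_j$. For large $h$ it is $\mathcal G_{u(s_j-d)}$-measurable. We have $m(\check\alpha(h/2))-m=O_P(h^{-1/2})$ and $\ell/h\to0$. Lemmas 4.1(i), 4.5 and 4.7 therefore give
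$$\widehat\phi_j-\phi_j(Y^h)\to0\quad\text{in probability}. \tag{5.4}$$

Let $\mathcal S_j$ be the $\sigma$-field generated by $Z_{u_0}$ and $Z_{u_j}$. By (3.3), the likelihood on $\mathcal G_{u_j}$ is $\mathcal S_j$-measurable. Conditional expectations of bounded $\mathcal G_{u_j}$-measurable variables given $\mathcal S_j$ are therefore the same for all $\alpha$, and may be used in defining a plan.

**Lemma 5.5.** *$\mathbb E_\alpha\big|\mathbb E[\widehat\phi_j\mid\mathcal S_j]-a_j\big|\to0$.*

*Proof.* It suffices to show that
$$\mathbb E\big[(\widehat\phi_j-a_j)F(B_{u_0},B_{u_j})\big]\to0 \tag{5.5}$$
uniformly over Borel functions $|F|\le1$. Choose $r_0$ smaller than $s_1-d$ and than every time appearing in the rule. Put
$$r_1=s_j-d/2,\qquad u'=h+v\ell r_0,\qquad u''=h+v\ell r_1 .$$

*Step 1: smoothing.* The event $\{u(s_j-d)\le u''\le u_j-dv\ell/4\}$ is determined by $B_{u_0}$ and has probability tending to one. On it, $\widehat\phi_j$ is $\mathcal G_{u''}$-measurable, and conditioning on $\mathcal G_{u''}$ convolves $F$ with a Gaussian of variance at least $dv\ell/4$. Up to $o(1)$, the expectation in (5.5) is therefore
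$$\mathbb E\big[(\widehat\phi_j-a_j)\widetilde F(B_{u_0},B_{u''})\big], \tag{5.6}$$
where $|\widetilde F|\le1$ and $\widetilde F$ is $C(v\ell)^{-1/2}$-Lipschitz in its second argument.

*Step 2: separation from the past.* By Lemma 4.7 we can choose $\epsilon_h\downarrow0$ so slowly that $t'=T+\ell(r_0+\epsilon_h)$ satisfies $\mathbb P(\tau(u')\le t')\to1$. Put $t''=T+\ell r_1$ and $\zeta=-\sqrt v\,(W_{t''}-W_{t'})$.

The difference $B_{u''}-B_{u'}-\zeta$ is a stochastic integral with quadratic variation
$$\int\big(Q_t1_{(\tau(u'),\tau(u'')]}(t)-\sqrt v\,1_{(t',t'']}(t)\big)^2dt .$$
This is $o_P(v\ell)$, by Lemma 4.7 and because Lemma 4.3 gives $\|Q_t-\sqrt v\|_2=o(\sqrt v)$ uniformly for $t=T+O(\ell)$. So $B_{u''}$ may be replaced in (5.6) by $B_{u'}+\zeta$.

Let $\phi'$ be obtained from $\phi_j(Y^h)$ by replacing $X$ with $X^{(t')}$. By (5.4) and Lemma 4.1(iii), $\widehat\phi_j$ may be replaced by $\phi'$. The pair $(\phi',\zeta)$ is independent of $\mathcal F_{t'}$. On $\{\tau(u')\le t'\}$, the pair $(B_{u_0},B_{u'})$ is $\mathcal F_{t'}$-measurable. Hence (5.6) equals
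$$\mathbb E[(\phi'-a_j)\Psi(\zeta)]+o(1),\qquad\text{where }\Psi(z)=\mathbb E\widetilde F(B_{u_0},B_{u'}+z).$$

*Step 3: averaging.* The increment $B_{u'}-B_{u_0}$ is Gaussian, is independent of $B_{u_0}$, and has variance asymptotic to $h$. Thus $|\Psi(z)-\Psi(0)|\le C|z|/\sqrt h$. Since $\mathbb E\zeta^2=O(v\ell)=o(h)$ and $\mathbb E\phi'\to a_j$, the expectation tends to zero. All the errors are uniform in $F$. ∎

**Exact correction.** We construct nonnegative $\mathcal G_{u_j}$-measurable weights $\psi_j$, not involving $U$, such that
$$\sum_j\psi_j=1,\qquad \mathbb E[\psi_j\mid\mathcal S_j]=a_j,\qquad \mathbb E_\alpha|\psi_j-\widehat\phi_j|\to0\quad(\alpha\in\Theta). \tag{5.7}$$
Suppose that $\psi_i$ has been constructed for $i<j$. Put $\bar\psi_j=1-\sum_{i<j}\psi_i$ and $\bar a_j=\sum_{i\ge j}a_i$. Given $\mathcal G_{u_i}$, the law of $Z_{u_j}-Z_{u_i}$ depends on the observations only through $Z_{u_0}$. It follows that $\mathbb E[\psi_i\mid\mathcal S_j]=a_i$, and so $\mathbb E[\bar\psi_j\mid\mathcal S_j]=\bar a_j$.

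Let $\xi_j=\min(\widehat\phi_j,\bar\psi_j)$ and $e_j=\mathbb E[\xi_j\mid\mathcal S_j]$, and define
$$\psi_j=\begin{cases}\xi_j\,a_j/e_j,&e_j>a_j,\\[2pt] \xi_j,&e_j=a_j,\\[2pt] \xi_j+(\bar\psi_j-\xi_j)\dfrac{a_j-e_j}{\bar a_j-e_j},&e_j<a_j.\end{cases}$$
Then $0\le\psi_j\le\bar\psi_j$ and $\mathbb E[\psi_j\mid\mathcal S_j]=a_j$. For $j=k$ these two facts force $\psi_k=\bar\psi_k$, so the weights sum to one. Moreover,
$$|\xi_j-\widehat\phi_j|\le\sum_{i<j}|\psi_i-\widehat\phi_i|,\qquad \mathbb E_\alpha|\psi_j-\xi_j|=\mathbb E_\alpha|e_j-a_j| .$$
Lemma 5.5 and induction give the last assertion in (5.7).

*Proof of Theorem 5.2.* Let $j^*$ be the first $j$ for which $\psi_1+\dots+\psi_j\ge U$. Set
$$\sigma_h=\tau(u_{j^*}),\qquad n_h=n(s_{j^*}),\qquad \delta_h=\frac{Z_{u_{j^*}}-Z_{u_0}}{n_h}.$$
Since $\{j^*=j\}\in\mathcal G_{u_j}$, this is a plan, and (i) follows from Remark 4.4.

Let $\alpha$ be any real number. By (5.7), $\mathbb P_\alpha(j^*=j\mid\mathcal S_j)=a_j$. Hence, for bounded Borel $F$ and a standard normal variable $\mathcal N$,
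$$\mathbb E_\alpha\big[1_{\{j^*=j\}}F\big(\sqrt{n_h}(\delta_h-\alpha)\big)\,\big|\,Z_{u_0}\big]=a_j\,\mathbb EF(\mathcal N).$$
Together with the deterministic bound on $\varepsilon$, this proves (ii). By (5.3), $\mathbb E_\alpha[1/n_h]=1/h$, which gives (iii).

Now let $\alpha\in\Theta$. Since $I_{\sigma_h}=u_0+n_h$, for large $h$ we have
$$0\le\frac1h-\mathbb E_\alpha\omega(I_{\sigma_h})\le\frac{4u_0}{h^2}. \tag{5.8}$$
The middle term on the right of (5.2) is therefore $o(1)$. By (5.4), (5.7) and Lemmas 4.6 and 4.7,
$$\frac{\mathbb E_\alpha(\mathcal R_T-\mathcal R_{\sigma_h})}g=\sum_j\mathbb E_\alpha\big[\phi_j(Y^h)\,\Xi^h_{s_j}\big]+o(1)\longrightarrow\sum_j\mathbb E\big[\phi_j(Y)(G_{s_j}-s_j^2)\big].$$
So the saving divided by $g$ converges to the value of the finite rule, uniformly on $\Theta$.

For each $i\ge2$, use Lemma 3.1 to choose a rule with value at least $V_H-1/i$, and take $\Theta=[1/i,i]$. Let $i=i(h)$ tend to infinity sufficiently slowly. Properties (i)–(iii) and (5.8) persist, and the saving is at least $(V_H-o(1))g$ locally uniformly in $\alpha>0$. The reverse inequality follows from (5.2), (5.8) and Lemma 5.3. ∎

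**Remark 5.6.** One property of (1.2) has to be given up. If $\delta-\alpha$ has law $N(0,1/h)$ for every real $\alpha$, then $\sigma\ge\tau(h)$ almost surely. Otherwise some event $E=\{I_\sigma\le h',\ |S_\sigma|+|\delta|\le M\}$ with $h'<h$ has positive $\mathbb P_0$-probability. For $\alpha>M$, (3.3) and the normal tail bound then give
$$\mathbb P_0(E)\,e^{-M\alpha-h'\alpha^2/2}\le\mathbb P_\alpha(E)\le e^{-h(\alpha-M)^2/2},$$
which fails as $\alpha\to\infty$.

## 6. Appendix

*Proof of Lemma 4.2.* Let $\nu(t)=\operatorname{Var}\int_0^tX_r^*\,dr$. By Lemma 4.1(i), $\nu(t)=\lim_{s\to\infty}\operatorname{Var}\int_s^{s+t}X_r\,dr$. Apply (4.2) to the first of two adjacent intervals and Lemma 4.1(iii) to the second. This gives
$$|\nu(t+t')-\nu(t)-\nu(t')|\le C\sqrt t\;t'^H\le C(t+t')^{1-\beta}.$$
Hence $\lim_j2^{-j}\nu(2^jt)$ exists and differs from $\nu(t)$ by $O(t^{1-\beta})$. The limit is additive and nonnegative in $t$, so it equals $\varsigma^2t$ for some $\varsigma\ge0$.

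To prove $\varsigma>0$, use the Mandelbrot–van Ness representation of $W^H$ by a two-sided Brownian motion $\widetilde W$. Put $\zeta_j=\widetilde W_{j+1}-\widetilde W_j$. Write $W^H$ as a deterministic function times $\zeta_j$, plus an independent remainder. Given the remainder, each $X_t^*$ is a convex Lipschitz function of $\zeta_j$.

For such a function $F$, the quantity $\mathbb E[F(\zeta_j)(\zeta_j^2-1)]$ is the integral of the normal density against the measure $F''$. It is nonnegative, and it vanishes only if $F$ is affine.

For $j=0$ the deterministic function is a positive multiple of $t^{H+1/2}$ on $[0,1]$. So $\int_0^1X_t^*dt$ is a nonnegative function of $\zeta_0$ that tends to infinity with $\zeta_0$. It cannot be affine, and therefore
$$c_0:=\mathbb E\Big[(\zeta_0^2-1)\int_0^1X_t^*dt\Big]>0 .$$
By stationarity and the nonnegativity just noted, $\mathbb E[(\zeta_j^2-1)\int_0^nX_t^*dt]\ge c_0$ for $0\le j<n$. Bessel's inequality gives $\nu(n)\ge nc_0^2/2$. ∎

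The last result shows that Brownian noise allows only a bounded saving.

**Proposition 6.1.** *Let $H=\frac12$, and let $\Theta$ be as in Theorem 5.1. There is $C=C(\Theta,x)$ such that, for all $h>0$, every plan with mean squared error at most $1/h$ on $\Theta$ satisfies*
$$\inf_{\alpha\in\Theta}\big(\mathbb E_\alpha\tau(h)-\mathbb E_\alpha\sigma\big)\le C .$$

*Proof.* Here $I_t=\int_0^tX_s^2ds$ and (3.3) holds. Since $X\,dL=0$, Itô's formula gives
$$X_t^2=x^2+t-2\alpha I_t+2\int_0^tX_s\,dW_s .$$
It follows that $\tau(h)<\infty$, and that
$$\mathbb E_\alpha\sigma\ge2\alpha\,\mathbb E_\alpha I_\sigma-x^2,\qquad \mathbb E_\alpha\tau(h)=2\alpha h-x^2+\mathbb E_\alpha X_{\tau(h)}^2 .$$

Let $F_t=\cosh(\alpha X_t^2/2)$. Using $\cosh z-1\le\sinh z\le z\cosh z$ for $z\ge0$, we find that the drift of $F$ is at most $\alpha^2X_t^2(1-F_t/4)$. So $e^{\alpha^2I_t/4}(F_t-4)$, stopped at $\tau(h)$, is a local supermartingale bounded below, and hence a supermartingale. This bounds $\mathbb E_\alpha X_{\tau(h)}^2$ uniformly in $h$ and $\alpha\in\Theta$.

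Lemma 5.4 uses only (3.3). Combined with $\omega(u)\ge2/h-u/h^2$, it shows that $\mathbb E_\alpha I_\sigma\ge h-C$ for some $\alpha\in\Theta$. The claim follows at this $\alpha$. ∎
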